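# Tight Rates for Primal-Dual Policy Gradient in Concave CMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying et al. showed that the Primal-Dual Policy Gradient method (PDPG) solves concave constrained Markov decision processes at the rate $O(T^{-1/3})$, or $O(T^{-1/2})$ for a strongly concave objective, and asked whether these rates are optimal. We answer this question for exact gradients and the direct parameterization. The first rate is tight, already for linear utilities on a fixed MDP with 13 states and two actions. With two constraints, one instance per horizon forces an error $\Omega(T^{-1/3})$ for all bounded step-sizes whose dual-to-primal ratio is bounded and nonincreasing. With a constant ratio, one constraint suffices. The second rate is not tight: for a $\sigma$-strongly concave objective, the rate is $\Theta(\min\{T^{-1/3},1/(\sigma^2T)\})$. Finally, the second constraint cannot be dropped from our lower bound, because with one constraint a decreasing dual step-size attains $O(T^{-2/5}\log T)$.

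## 1. Introduction

Safe exploration and safe imitation ask an agent to maximize a concave function of its occupancy measure under concave constraints. Such problems are called Concave Constrained Markov Decision Processes (Concave CMDPs). The simplest policy-based algorithm for them, PDPG, takes a policy gradient step on the Lagrangian and moves the multiplier according to the constraint value. Ying, Guo, Lee, Ding, Lavaei and Shen [14, Theorem 4.4] bounded its average optimality gap and constraint violation after $T$ iterations by $O(T^{-1/3})$. They left lower bounds open.

Their exponent balances two terms. With dual step-size $\eta_\mu$, the slow motion of the multiplier costs $1/(\eta_\mu T)$, and the lag of the policy behind the multiplier costs $\sqrt{\eta_\mu}$. The second term looks like an artifact of the proof. In concave games, oscillations of the iterates largely cancel in the time average, and the natural policy gradient version of PDPG attains $O(T^{-1/2})$ on standard CMDPs [4]. A matching lower bound therefore needs an oscillation that sustains itself and biases the average, however slowly the multiplier moves.

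We construct such an oscillation in a small tabular MDP. Table 1 and the following list describe the consequences.

| Objective | Constraints | Step-sizes | Bound in [14] | This paper |
|---|---|---|---|---|
| Concave | 1 | constant | $O(T^{-1/3})$ | $\Theta(T^{-1/3})$ |
| Concave | 2 | all admissible | $O(T^{-1/3})$ | $\Theta(T^{-1/3})$ |
| $\sigma$-strongly concave | either case above | either case above | $O(T^{-1/2})$ | $\Theta(\min\{T^{-1/3},1/(\sigma^2T)\})$ |
| Concave | 1 | all admissible | $O(T^{-1/3})$ | $O(T^{-2/5}\log T)$ and $\Omega(T^{-1/2})$ |

*Table 1. Worst-case error of PDPG under the best step-sizes of each type. Admissible step-sizes are defined in Section 2.1. The bound of [14] in the third row is for fixed $\sigma$.*

- We prove that $T^{-1/3}$ is tight for standard (linear) CMDPs. With two constraints, this holds even if the step-sizes are tuned to the instance. With one constraint and constant step-sizes, it separates PDPG from its natural gradient counterpart by a power of $T$.
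- We improve the strongly concave rate from $T^{-1/2}$ to $T^{-1}$ and determine its dependence on $\sigma$. A step-size ratio of order $\sigma^2$ is the threshold between convergence and a permanent error.
- We show that, with a single constraint, a decreasing dual step-size alone improves the exponent $1/3$.

### 1.1. Related work

**CMDP.** For standard CMDPs, Ding et al. [4, Theorem 6] proved an $O(T^{-1/4})$ rate for the projected method studied here and asked for a better one. The analysis of [14] gives $O(T^{-1/3})$. We know of no earlier matching lower bound. Modified algorithms have other guarantees. Regularized natural gradient methods converge in the last iterate [10], and proximal and bundle-level methods need only $\widetilde O(1/\epsilon)$ gradients under hidden convexity [5]. In view of the latter result, a $T^{-1/3}$ lower bound has to be specific to the algorithm.

**Cycles of gradient methods.** Viewing the multiplier method as an oscillator with an energy goes back at least to [12], and we use this viewpoint. Baelde [1] studies resonance of the linearized oscillator in a nonstationary environment. Cycles are known in hidden bilinear games [6] and under Polyak–Łojasiewicz conditions [11].

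Two works are closest to ours. Ha [7] constructs a limit cycle in nonconvex–PŁ games when the timescale separation is below the order of the squared condition number, which parallels our $\sigma^2$ threshold. Barakat et al. [3] prove linear regret for online gradient descent with a designed reparameterization and adversarial hidden-linear losses. In our example the geometry is that of an actual MDP, the utilities are fixed, and the harmful rewards are generated by the algorithm's own multiplier.

**Upper bounds.** The ascent inequality from hidden concavity is due to [15, 14]. Coupling the primal gap with descent of the dual function, at a step-size ratio of order $\sigma^2$, is a known technique in minimax optimization [9, 13]; see also [8]. We adapt it in Section 4.2.

### 1.2. Notations

Norms are Euclidean, $\mathcal P_X$ is the projection onto $X$, and $[x]_+$ is the entrywise positive part. In upper bounds, $C$ denotes a changing constant that depends only on $\gamma$, $n$ and the constants in Assumptions 1–3.

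### 1.3. Organization

Section 2 states the problem and the algorithm, and Section 3 builds the cycle. Section 4 gives the matching bounds, and Section 5 treats a single constraint. All proofs are in the appendices.

## 2. Problem Formulation

**Concave CMDP.** Consider a finite MDP with discount factor $\gamma$ and initial distribution $\rho$. A policy $\theta\in\Theta:=\Delta(\mathcal A)^{\mathcal S}$ has the occupancy measure
$$\lambda(\theta;s,a)=\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s,a_k=a).$$
We write $d(s)=\sum_a\lambda(s,a)$. The occupancy measures form a polytope $\Lambda$ of diameter at most $\sqrt2/(1-\gamma)$. For $g=(g_1,\dots,g_n)$, the problem is
$$f^\star=\max_{\theta\in\Theta}f(\lambda(\theta))\quad\text{s.t.}\quad g(\lambda(\theta))\ge0 .$$
It is a standard CMDP when $f$ and $g$ are affine.

**Assumption 1 (Slater's condition).** Some policy satisfies $g_i\ge\xi>0$ for all $i$.

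**Assumption 2 (Parameterization).** The map $\lambda:\Theta\to\Lambda$ is a bijection with an $L_\lambda$-Lipschitz inverse.

**Assumption 3 (Utility functions).** The functions $f,g_i$ are concave, with $|f|\le M$ and $\|g\|\le M$ on $\Lambda$. The map $g$ is $M_\lambda$-Lipschitz in $\lambda$ and $M_\theta$-Lipschitz in $\theta$. The functions $f\circ\lambda$ and $g_i\circ\lambda$ are $\ell_\theta$-smooth, where $\ell_\theta\ge1$.

Assumption 2 holds whenever $d(s)$ is bounded away from zero over all states and policies [14, Lemma A.1].

*Remark 2.1 (Choice of parameterization).* The results of [14] are stated for soft-max policies whose logits have bounded gradients and whose closure contains all policies. They also assume uniformly Lipschitz local inverses of $\lambda(\cdot)$, which [2, Appendix C] notes is hard to verify. In fact, these conditions are incompatible. Bounded logit gradients give
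$$\|\nabla\pi_\theta(a|s)\|=O\big(\pi_\theta(a|s)(1-\pi_\theta(a|s))\big),$$
so the Jacobian of $\lambda$ tends to zero near a deterministic policy. An $L_\lambda$-Lipschitz local inverse forces its norm to be at least $1/L_\lambda$. We therefore use the direct parameterization, where the inverse condition holds and the $T^{-1/3}$ bound remains valid (Theorem 4.5).

### 2.1. Lagrangian duality and PDPG

Let $L(\lambda,\mu)=f(\lambda)+\langle\mu,g(\lambda)\rangle$ and $D(\mu)=\max_{\lambda\in\Lambda}L(\lambda,\mu)$. By Slater's condition, some $\mu^\star\ge0$ satisfies $D(\mu^\star)=f^\star$ and $\|\mu^\star\|_1\le2M/\xi$. Set
$$C_0=1+2M/\xi,\qquad U=[0,C_0]^n,\qquad \ell=(1+nC_0)\ell_\theta .$$
With $\lambda_t=\lambda(\theta_t)$ and $\mu_0=0$, PDPG is
$$\theta_{t+1}=\mathcal P_\Theta\big(\theta_t+\eta_{\theta,t}\nabla_\theta L(\lambda(\theta_t),\mu_t)\big),\qquad
\mu_{t+1}=\mathcal P_U\big(\mu_t-\eta_{\mu,t}\,g(\lambda_t)\big).$$
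We use the performance measures of [14]:
$$\mathrm{Gap}_T=\frac1T\sum_{t<T}\big[f^\star-f(\lambda_t)\big],\qquad
\mathrm{Vio}_T=\frac1T\Big\|\Big[-\sum_{t<T}g(\lambda_t)\Big]_+\Big\|,$$
and we call $\mathcal E_T=\max\{\mathrm{Gap}_T,\mathrm{Vio}_T\}$ the error.

Fix any $K\ge1$ and let $r_t=\eta_{\mu,t}/\eta_{\theta,t}$. The step-sizes are *admissible* if
$$0<\eta_{\theta,t}\le K\qquad\text{and}\qquad K\ge r_0\ge r_1\ge\cdots>0 .$$
They may depend on $T$. This class includes constant step-sizes and the usual two-timescale schedules with polynomial or stagewise decay.

## 3. A Self-Sustaining Cycle in Policy Search

### 3.1. The MDP

Define
$$Y(z)=\begin{cases}\max\{1/3,-z\},&-1\le z\le0,\\ \min\{1,\sqrt{z^2+1/9}\},&0\le z\le1,\end{cases}
\qquad u_*=\int_{-1}^1\frac{dz}{Y(z)},\qquad \beta=\frac2{1+9u_*}.$$
Then $2\le u_*\le6$ and $2/55\le\beta\le2/19$.

The states are $\mathsf x,\mathsf y,\mathsf z_1,\dots,\mathsf z_9,\mathsf w,\mathsf o$, and the actions are $a\in\{0,1\}$. We take $\gamma=1/2$ and $\rho(\mathsf x)=\rho(\mathsf w)=1/2$. The transitions are as follows.

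- From $\mathsf x$, action $a$ leads to $\mathsf y$ with probability $1/2$ and back to $\mathsf x$ with probability $2\beta a$.
- From $\mathsf y$, action $a$ leads to each $\mathsf z_i$ with probability $(1+2a)/27$.
- The states $\mathsf w$ and $\mathsf o$ are absorbing. All remaining probability goes to $\mathsf o$.

Let $p=(p_{\mathsf x},p_{\mathsf y},p_1,\dots,p_9)\in\mathcal C:=[0,1]^{11}$ list the probabilities of action 1 in the first eleven states. Let $w$ be that probability in $\mathsf w$. Put
$$X=1-\beta p_{\mathsf x},\qquad y=\frac{1+2p_{\mathsf y}}3,\qquad z=\frac19\sum_{i=1}^9(2p_i-1).$$
Then
$$d(\mathsf x)=\frac1{2X},\qquad d(\mathsf y)=\frac1{8X},\qquad d(\mathsf z_i)=\frac y{144X},\qquad d(\mathsf w)=1,$$
and $d(\mathsf o)\ge d(\mathsf z_1)$. Hence Assumption 2 holds. We use three affine functions of the occupancy measure, namely $w=\lambda(\mathsf w,1)$ and
$$J=4d(\mathsf x)+16\sum_i\big[\lambda(\mathsf z_i,1)-\lambda(\mathsf z_i,0)\big]=\frac{2+yz}X,$$
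$$H=1-864\big[\lambda(\mathsf z_1,0)+\lambda(\mathsf z_2,1)\big]=1-\frac{6y}X(1-p_1+p_2).$$
Note that $-13\le H\le1$, and that $H\le0$ whenever $|p_1-p_2|\le1/2$.

The function $J$ is smallest at $v_-=(0,1,0,\dots,0)$ and largest at $v_+=(1,\dots,1)$. An *ascent curve* of a function $F$ is a Lipschitz curve $\phi$ in $\mathcal C$ such that $\nabla F(\phi)-\dot\phi$ lies in the outward normal cone of $\mathcal C$ at $\phi$ for almost every time.

**Lemma 3.1.** *There is a constant $j$ such that $G:=J-j$ has the following properties, for both signs.*

**(I)** *$|G|\le2$ and $\pm G(v_\pm)>1$. Every coordinate of $\pm\nabla G(v_\pm)$ points strictly out of $\mathcal C$.*

**(II)** *An ascent curve $\phi_\pm$ of $\pm G$ starts at $v_\mp$, reaches $v_\pm$ at a time $S_\pm\le14$, and stays there. Along it, $p_1=\dots=p_9$ and $\pm G$ is nondecreasing.*

**(III)** *$\int_0^{S_\pm}\pm G(\phi_\pm(s))\,ds<0$.*

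**(IV)** *Some $p^\circ\in\mathcal C$ has $G(p^\circ)=0$ and $H(p^\circ)=1$.*

Property (III) drives the cycle. On the way up, the constraint $G\ge0$ is violated on average, so the multiplier is still pushing upward when the policy reaches $v_+$. On the way down, the constraint is slack on average, and the same happens at $v_-$. A curve that retraced itself could not have both properties.

### 3.2. Robustness of the cycle

Set $R=200K$. In the next lemma, $\nu$ stands for the multiplier minus $R$.

**Lemma 3.2.** *The following holds for every sufficiently small $\varepsilon>0$, depending only on $K$. Suppose that*
$$0<h_t\le\varepsilon,\qquad 2K\ge\kappa_0\ge\dots\ge\kappa_{N-1}\ge\kappa>0,\qquad \|e_t\|\le\varepsilon^2\sqrt\kappa .$$
*Let $p^0=v_-$, $\nu_0\in[-R,-1]$, and, for $t<N$,*
$$p^{t+1}=\mathcal P_{\mathcal C}\big(p^t+h_t(\nu_t\nabla G(p^t)+e_t)\big),\qquad \nu_{t+1}=\nu_t-h_t\kappa_tG(p^t).\tag{3.1}$$
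*Then $|\nu_t|\le R$ and $H(p^t)\le0$ for all $t\le N$.*

The policy lands exactly on a vertex in every half-cycle, which erases the effect of the perturbations $e_t$. Thus a reward for increasing $H$ is never learned if it is small compared with $\sqrt\kappa$.

## 4. Convergence Analysis

Write $\mathcal R(\sigma,T)=\min\{T^{-1/3},1/(\sigma^2T)\}$, with $\mathcal R(0,T)=T^{-1/3}$.

### 4.1. Lower bounds

Fix $\varepsilon\le10^{-3}$ as in Lemma 3.2. Let $B\ge4$ bound the gradient norms of $H$ and of $\frac12\|\lambda-\lambda'\|^2$ for all $\lambda'\in\Lambda$, taken with respect to the thirteen action probabilities. Define
$$\zeta=\min\Big\{\frac\varepsilon K,\frac1{10R}\Big\},\qquad \sigma_0=\frac\zeta{2B},\qquad A=\max\Big\{2K,\frac{4B^2}{\varepsilon^4}\Big\}.$$

Let $\delta\in(0,1]$, $\alpha\in(0,1/2]$ and $\sigma\in[0,\sigma_0]$. Let $\lambda^\circ$ be the occupancy measure of a policy with $p=p^\circ$ and $w=\alpha$, and put $q=\frac12\|\lambda-\lambda^\circ\|^2$. Our instances are
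$$\begin{aligned}
\text{(P1)}\quad&f=\zeta(\delta H-RG)-\sigma q,&&g=\zeta G;\\
\text{(P2)}\quad&f=-\zeta w-\sigma q,&&g=\zeta(w-\alpha);\\
\text{(P3)}\quad&f=\zeta(\delta H-RG-w)-\sigma q,&&g=\zeta\,(G,\ w-\alpha H).
\end{aligned}$$
Each objective is $\sigma$-strongly concave, and $\sigma=0$ gives a standard CMDP. The point $\lambda^\circ$ is feasible in all three instances. The policy with $p=v_+$ and $w=1$ is a Slater point with $\xi=\zeta/2$.

Thus Assumptions 1–3 hold with $M=1$ and constants that depend only on $K$. In particular, these constants do not depend on $\delta,\alpha,\sigma$ or $T$. The only property of the dual cap that we use is $C_0\ge2R$. Unless stated otherwise, PDPG starts from $p=v_-$ and $w=0$.

**Lemma 4.1.** *Let the step-sizes be admissible, and let $N(\delta)$ be the number of $t<T$ with $2r_t\ge A\delta^2$.*

**(I)** *On (P1), if $\sigma\le\zeta\delta$, then $\mathrm{Gap}_T+R\,\mathrm{Vio}_T\ge\zeta\delta N(\delta)/T$.*

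**(II)** *On (P2), if $\alpha\zeta\sum_{t<T}\eta_{\mu,t}\le1/2$, then $\mathrm{Vio}_T=\zeta\alpha$.*

Instance (P1) penalizes a large ratio and (P2) penalizes a small one. Instance (P3) applies the two penalties in sequence. While the ratio is large, the cycle keeps the second constraint satisfied, so its multiplier stays at zero. Once the ratio is small enough for the cycle to end, too little time remains to raise that multiplier.

**Theorem 4.2 (Lower bounds).** *There is $c>0$, depending only on $K$, with the following properties.*

**(I)** *For every $T\ge1$ and $\sigma\in[0,\sigma_0]$, there is one instance of (P3) on which all admissible step-sizes give*
$$\mathcal E_T\ge c\,\mathcal R(\sigma,T).$$

**(II)** *For all such $T,\sigma$ and all admissible step-sizes with a constant ratio, the same bound holds on an instance of (P1) or (P2).*

**(III)** *For all constant admissible step-sizes with ratio $r$ and all $0\le\sigma\le c\sqrt r$, an instance of (P1) has $\liminf_{T\to\infty}\mathrm{Gap}_T\ge c\sqrt r$.*

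The instance in (I) is chosen before the step-sizes. The bound therefore also covers adaptive rules, provided that the sequence they produce is admissible. With a fixed primal step-size, the initial policy does not matter either.

**Corollary 4.3.** *Let $\sigma=0$ and $\eta_{\theta,t}\equiv\eta_\theta$. For $T$ large enough in terms of $K$ and $\eta_\theta$, parts (I) and (II) hold from every initial policy, with $c/2$ in place of $c$.*

### 4.2. Matching upper bounds

Define
$$\Delta_t=D(\mu_t)-L(\lambda_t,\mu_t),\qquad I_t=L(\lambda_{t+1},\mu_t)-L(\lambda_t,\mu_t),$$
$$m_t=\mu_{t+1}-\mu_t,\qquad \psi_t=-\langle m_t,g(\lambda_t)\rangle .$$

**Lemma 4.4.** *Let Assumptions 1–3 hold, let $f$ be $\sigma$-strongly concave with $\sigma\ge0$, and take $\eta_{\theta,t}=1/\ell$. Put $\tau_\sigma=\sigma/(\sigma+2\ell L_\lambda^2)$. There is a constant $Q$ such that $\Delta_t\le Q/2$ and*
$$I_t\ge\max\Big\{\frac\ell2\|\theta_{t+1}-\theta_t\|^2,\ \tau_\sigma\Delta_t\Big\},\qquad \frac{\|m_t\|^2}{\eta_{\mu,t}}\le\psi_t\le\eta_{\mu,t}M^2,\tag{4.1}$$
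$$\Delta_{t+1}\le\Delta_t-\Delta_t^2/Q+2M\|m_t\|,\tag{4.2}$$
$$T\mathcal E_T\le\sum_{t<T}(\Delta_t+\psi_t)+\max_{\mu\in U}\sum_{t<T}\frac{\|\mu_t-\mu\|^2-\|\mu_{t+1}-\mu\|^2}{2\eta_{\mu,t}}.\tag{4.3}$$

The analysis in [14] charges $O(\eta_\mu)$ for every dual step. Under strong concavity, the actual charges $\psi_t$ are summable when $\eta_\mu$ is a small multiple of $\sigma^2$.

**Theorem 4.5 (Upper bounds).** *In the setting of Lemma 4.4, let $\sigma\le1$ and $\eta_{\mu,t}\equiv\eta_\mu\le1$. There is a constant $c_1\in(0,1/\ell]$, independent of $\sigma$ and $T$, such that*
$$\mathcal E_T\le\begin{cases}C\big(\sqrt{\eta_\mu}+1/(\eta_\mu T)\big)&\text{always},\\[2pt] C/(\eta_\mu T)&\text{if }\eta_\mu\le c_1\sigma^2.\end{cases}$$
*In particular, the admissible choice $\eta_\mu=c_1\max\{T^{-2/3},\sigma^2\}$ gives $\mathcal E_T\le C\,\mathcal R(\sigma,T)$.*

The first case restates the bound of [14] in our setting. The second case gives the improved rate. By Theorem 4.2 (III), its condition on $\eta_\mu$ is necessary up to a constant factor as $\sigma\to0$.

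## 5. A Faster Rate with One Constraint

A scalar multiplier can first be located roughly with large steps and then refined with small ones. Let $N_0=\lceil T^{4/5}\rceil$. Divide the iterations into stages $k=0,1,\dots$, where
$$\text{stage }k\text{ has }2^kN_0\text{ iterations and uses }\eta_{\mu,t}=4^{-k}N_0^{-1/2}.\tag{5.1}$$
Together with $\eta_{\theta,t}=1/\ell$, this schedule is admissible for large $T$.

**Theorem 5.1.** *Let $n=1$ and $T\ge2$.*

**(I)** *Under Assumptions 1–3, PDPG with $\eta_{\theta,t}=1/\ell$ and (5.1) satisfies $\mathcal E_T\le CT^{-2/5}\log T$.*

**(II)** *For every admissible schedule fixed in advance, some instance of (P1) or (P2) with $\sigma=0$ has $\mathcal E_T\ge c'T^{-1/2}$, where $c'>0$ depends only on $K$.*

Consequently, two is the smallest number of constraints for which Theorem 4.2 (I) can hold.

## 6. Conclusion

The $T^{-1/3}$ rate of PDPG reflects a real cycle, which occurs even in a small standard CMDP. Strong concavity removes the resulting error once the step-size ratio falls to order $\sigma^2$.

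Several questions remain open. With one constraint, we have only placed the best exponent in $[2/5,1/2]$. Our lower bounds do not cover unbounded primal steps or ratios that are unbounded or nonmonotone. Their constants are small and have not been optimized. We also do not settle whether the sample-based rate of [14] is tight.

## Appendix A. Supplementary Materials for Section 3

### A.1. Proof of Lemma 3.1

The partial derivatives of $J$ are
$$\partial_{p_{\mathsf x}}J=\frac{\beta(2+yz)}{X^2}\ge\beta,\qquad \partial_{p_{\mathsf y}}J=\frac{2z}{3X},\qquad \partial_{p_i}J=\frac{2y}{9X}\ge\frac2{27}.\tag{A.1}$$
Restrict to $p_1=\dots=p_9$ and change time by $ds=\frac94X\,du$. The equation $\dot p=\pm\nabla J$ becomes
$$z'=\pm y,\qquad y'=\pm z,\qquad (X^2)'=\mp\tfrac92\beta^2(2+yz).\tag{A.2}$$

Let $Z$ solve $Z'=Y(Z)$ with $Z(0)=-1$, so that $Z(u_*)=1$. Put $k(u)=\frac94(Z(u)^2-1)$ and $\Phi(x)=\sqrt{1-\beta^2x}$. For $u\in[0,u_*]$, define $\phi_\pm$ by $z=\pm Z(u)$, $y=Y(Z(u))$, and
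$$X_+(u)=\Phi\big(9u+k(u)\big),\qquad X_-(u)=\Phi\big(9(u_*-u)+k(u)\big).$$
The equations for $z$ and $X$ in (A.2) follow by differentiation. The equation for $y$ holds when $1/3<y<1$, because there $Y'(Z)Y(Z)=Z$. On the remaining intervals $y$ is constant, with either $y=1/3$ and $Z\le0$, or $y=1$ and $Z>0$. In both cases the omitted gradient component points out of $\mathcal C$.

Our choice of $\beta$ gives $\Phi(9u_*)=1-\beta$. Hence $X_+$ decreases strictly from $1$ to $1-\beta$, and $X_-$ increases strictly from $1-\beta$ to $1$. Thus $\phi_\pm$ is an ascent curve from $v_\mp$ to $v_\pm$. By (A.1), $\pm\nabla J(v_\pm)$ points strictly outward in every coordinate, so the curve can be continued as a constant. Each velocity coordinate equals the corresponding coordinate of $\pm\nabla J$ or zero, so $\pm J$ is nondecreasing. Moreover,
$$S_\pm=\frac94\int_0^{u_*}X_\pm\,du\le14,\qquad \int_0^{S_\pm}J(\phi_\pm)\,ds=\frac94\int_0^{u_*}(2\pm ZZ')\,du=\frac92u_* .\tag{A.3}$$
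This proves (II).

We next show that $S_+>S_-$. For $0<z<1$ we have $Y(-z)<Y(z)$. So, for $0\le z<1$, the function $Z$ takes longer to pass from $-1$ to $-z$ than from $z$ to $1$. Taking $z=0$ shows that $Z(u_*/2)<0$.

Now let $0<u<u_*/2$ and $\tilde u=u_*-u$. Taking $z=-Z(u)$ gives $Z(u)<Z(\tilde u)<-Z(u)$, and hence $k(u)>k(\tilde u)$. It follows that
$$\Phi(9u+k(u))+\Phi(9\tilde u+k(\tilde u))>\Phi(9\tilde u+k(u))+\Phi(9u+k(\tilde u)).$$
Indeed, the arguments on both sides have the same sum, those on the right are farther apart, and $\Phi$ is strictly concave. The inequality says that $X_+(u)+X_+(\tilde u)>X_-(u)+X_-(\tilde u)$. Integration gives $S_+>S_-$.

Set $j=9u_*/(S_++S_-)$. By (A.3), both integrals in (III) equal $-\frac j2(S_+-S_-)<0$. Since $1-\beta<X_\pm<1$ on $(0,u_*)$, we have $2<j<2/(1-\beta)$. Part (I) follows because $J$ ranges from $J(v_-)=1$ to $J(v_+)=3/(1-\beta)$. For (IV), take $X=2/j$, $p_1=1$, $p_2=0$, and $p_3=\dots=p_9=1/2$. ∎

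### A.2. Tracking an ascent curve

In the rest of Appendix A, constants in $O(\cdot)$ depend only on $K$. The following estimate is standard.

**Lemma A.1.** *Let $x^{k+1}=\mathcal P_{\mathcal C}(x^k+\tau_k(\nabla G(x^k)+\tilde e_k))$, where $0<\tau_k\le R\varepsilon$ and $\|\tilde e_k\|\le\varepsilon$. Suppose that $x^0\in\mathcal C$ and $\|x^0-v_-\|=O(\varepsilon)$. Put $s_k=\sum_{i<k}\tau_i$. Then $\|x^k-\phi_+(s_k)\|=O(\sqrt\varepsilon)$ as long as $s_k\le16$.*

*Proof.* Let $x(s)$ interpolate the iterates linearly. On $(s_k,s_{k+1})$ we have $\dot x=\nabla G(x^k)+\tilde e_k-n_k$, where $n_k$ is an outward normal at $x^{k+1}$ and $\|n_k\|=O(1)$. Also $\dot\phi_+=\nabla G(\phi_+)-n$, where $n$ is an outward normal at $\phi_+$. The definition of the normal cone gives
$$\langle x-\phi_+,n\rangle\le0,\qquad \langle\phi_+-x,n_k\rangle\le\langle x^{k+1}-x,n_k\rangle=O(\varepsilon).$$
Since $\nabla G$ is Lipschitz, $\frac d{ds}\|x-\phi_+\|^2\le O(1)\|x-\phi_+\|^2+O(\varepsilon)$. Grönwall's inequality completes the proof. ∎

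### A.3. Proof of Lemma 3.2

Let $\vartheta=\varepsilon\sqrt\kappa$, so that $\|e_t\|\le\varepsilon\vartheta$. For small $\varepsilon$, we have $\vartheta\le1$ and $|\nu_{t+1}-\nu_t|\le4Kh_t\le1$.

**Claim.** Start from $p=v_-$ and $\nu\in[-R,-\vartheta]$. Then $|\nu|\le R$ and $p$ stays within $O(\sqrt\varepsilon)$ of the curve $\phi_+$, until either time $N$ or a state with $p=v_+$ and $\nu\in[\vartheta,R]$ is reached.

Lemma 3.1 (I)–(III) and the recursion (3.1) are symmetric under $(G,\nu,v_\pm)\mapsto(-G,-\nu,v_\mp)$. We may therefore apply the claim and its mirror image alternately. Since $p_1=p_2$ on both curves, this proves the lemma. We prove the claim in four steps, each read up to time $N$.

*Step 1: the sign change.* While $\nu_t\le-\vartheta$, we have $\|e_t\|\le\varepsilon|\nu_t|$. By Lemma 3.1 (I), the iterate stays at $v_-$ and $\nu_t$ increases.

While $|\nu_t|<\vartheta$ and $G(p^t)\le-1/2$, a step raises $\nu$ by at least $h_t\kappa/2$ and moves $p$ by $O(h_t\vartheta)$. These steps have $\sum h_t\le4\vartheta/\kappa+\varepsilon$. They therefore move $p$ by $O(\varepsilon^2)$ in total, so the condition $G\le-1/2$ persists. At the first time $t_1$ with $\nu_{t_1}\ge\vartheta$, we thus have $\nu_{t_1}\le2$ and $\|p^{t_1}-v_-\|=O(\varepsilon^2)$.

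*Step 2: tracking.* The function $W(s)=-\int_0^sG(\phi_+)$ is concave, and $W(S_+)>0$. Fix $\bar s\in(0,1)$ such that $G(\phi_+)\le-1/2$ on $[0,\bar s]$ and $W(S_++\bar s)>0$. By concavity, $W\ge W_0$ on $[\bar s,S_++\bar s]$ for some constant $W_0>0$.

Put $\tau_t=h_t\nu_t$ and $s_t=\sum_{t_1\le i<t}\tau_i$. Let $t_2$ be the first $t\ge t_1$ with $s_t\ge S_++\bar s$ or $\nu_t<\vartheta$.

We show by induction that $\nu_t\le R$ for $t_1\le t\le t_2$. The induction hypothesis gives $s_t\le15+R\varepsilon\le16$. After the last time at which $\nu\le2$, one step brings $\nu$ to at most 3. Each later step $i$ adds at most $4Kh_i\le4K\tau_i$. Hence $\nu_t\le3+64K\le R$.

Lemma A.1 now applies with $\tilde e_t=e_t/\nu_t$ and gives
$$\|p^t-\phi_+(s_t)\|=O(\sqrt\varepsilon)\qquad(t_1\le t\le t_2).\tag{A.4}$$

*Step 3: the multiplier does not turn back.* Let $t_1\le t<t_2$. If $s_t\le\bar s$, then $G(p^t)<0$ by (A.4), so $\nu_{t+1}\ge\nu_t\ge\vartheta$.

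Suppose instead that $s_t>\bar s$. Squaring the dual update and using $\kappa_{i+1}\le\kappa_i$ gives
$$\frac{\nu_{i+1}^2}{2\kappa_{i+1}}\ge\frac{\nu_i^2}{2\kappa_i}-\tau_iG(p^i).$$
Summing over $t_1\le i<t$ and using (A.4), we obtain
$$\frac{\nu_t^2}{2\kappa_t}\ge W(s_t)-O(\sqrt\varepsilon)\ge\frac{W_0}2 .$$
For small $\varepsilon$, this yields $\nu_{t+1}\ge\sqrt{W_0\kappa_t}-2\varepsilon\kappa_t\ge\varepsilon\sqrt{\kappa_t}\ge\vartheta$. Therefore $\nu_{t_2}\ge\vartheta$, and so $s_{t_2}\ge S_++\bar s$.

*Step 4: exact landing.* The steps with $S_+\le s_t<S_++\bar s$ have $\sum\tau_t\ge\bar s-R\varepsilon$. During these steps, $p^t$ is within $O(\sqrt\varepsilon)$ of $v_+$. By Lemma 3.1 (I), each coordinate moves toward its value in $v_+$ by at least a fixed multiple of $\tau_t$, until it reaches that value and stays there. For small $\varepsilon$, the available movement exceeds $O(\sqrt\varepsilon)$. Hence $p^{t_2}=v_+$. ∎

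## Appendix B. Supplementary Materials for Section 4

### B.1. Proof of Lemma 4.1

With two actions, the primal update adds $\eta_{\theta,t}/2$ times the derivative of $L$ to each probability of action 1, and then clips it to $[0,1]$. On (P1) and (P3), set
$$h_t=\zeta\eta_{\theta,t}/2\le\varepsilon,\qquad\kappa_t=2r_t,\qquad\nu_t=\mu_{1,t}-R,$$
$$e_t=\nabla_p\big[(\delta-\alpha\mu_{2,t})H-\sigma q/\zeta\big],$$
where $\mu_{2,t}:=0$ on (P1). Then $h_t\kappa_t=\zeta\eta_{\mu,t}$. Apart from the projection of $\mu_1$, the pair $(p^t,\nu_t)$ follows (3.1), with $\nu_0=-R$.

If $\sigma\le\zeta\delta$ and $\alpha\mu_{2,t}\le\delta$, then
$$\|e_t\|\le2B\delta\le\varepsilon^2\sqrt{A\delta^2}.\tag{B.1}$$
On (P2) and (P3), let $\mu'$ be the multiplier of the constraint containing $w$. Then
$$\partial_wL\le\zeta(\mu'-1)+\sigma B\le0\qquad\text{whenever }\mu'\le1/2.\tag{B.2}$$

**(I)** Apply Lemma 3.2 with $\kappa=A\delta^2$ to successively longer initial segments of the run. For $t\le N(\delta)$, the unprojected multiplier lies in $[0,2R]$, so its projection is inactive, and $H(p^t)\le0$. Since $f^\star\ge f(\lambda^\circ)=\zeta\delta$, we have for all $t$
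$$f^\star-f(\lambda_t)-Rg(\lambda_t)\ge\zeta\delta\big(1-H(p^t)\big).$$
The right-hand side is always nonnegative, and it is at least $\zeta\delta$ for $t<N(\delta)$. Averaging proves (I).

**(II)** Since $g\ge-\zeta\alpha$, the multiplier stays at most $1/2$. By (B.2), $w$ stays at zero. Hence $g(\lambda_t)=-\zeta\alpha$ for all $t<T$. ∎

### B.2. Proof of Theorem 4.2

For (I) and (II), choose
$$\delta=\max\{T^{-1/3},\sigma/\zeta\}\le1,\qquad \alpha=\frac1{2A\delta^2T}.$$
Then $\zeta^2\mathcal R(\sigma,T)/(2A)\le\alpha\le\delta/2$. Write $N=N(\delta)$.

**(I)** We claim that, for $t\le N$, we have $\mu_{2,t}=0$ and $H(p^t)\le0$, and the projection of $\mu_1$ has been inactive. This holds at $t=0$. Suppose it holds up to some $t<N$. Then $g_2(\lambda_t)\ge0$, so $\mu_{2,t+1}=0$. By (B.1), Lemma 3.2 covers the first $t+1$ steps and gives the other two assertions.

For $N\le t<T$, we have $\zeta\eta_{\mu,t}=h_t\kappa_t\le A\delta^2$. Every policy satisfies $g_2\ge-\zeta\alpha$. Each of these steps therefore raises $\mu_2$ by at most $A\delta^2\alpha=1/(2T)$. Thus $\mu_2\le1/2$ throughout, and (B.2) keeps $w$ at zero.

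When $w=0$,
$$f+Rg_1+(\delta/\alpha)g_2=-\sigma q\le0 .$$
On the other hand, $f^\star\ge f(\lambda^\circ)=\zeta(\delta-\alpha)\ge\zeta\delta/2$. Averaging gives
$$\mathrm{Gap}_T+(R+\delta/\alpha)\,\mathrm{Vio}_T\ge\zeta\delta/2 .$$
Since $\delta/\alpha\ge2$, we conclude that $\mathcal E_T\ge\zeta\alpha/(R+3)$.

**(II)** With a constant ratio, $N$ equals $T$ or $0$. If $N=T$, Lemma 4.1 (I) gives $\mathcal E_T\ge\zeta T^{-1/3}/(1+R)$ on (P1). If $N=0$, then $\alpha\zeta\sum_t\eta_{\mu,t}\le\alpha A\delta^2T=1/2$. Lemma 4.1 (II) then gives $\mathcal E_T\ge\zeta\alpha$ on (P2).

**(III)** Take $\delta=\sqrt{2r/A}\le1$. If $c$ is small enough, then $\sigma\le\min\{\sigma_0,\zeta\delta\}$. We have $N(\delta)=T$ for every $T$, so the dual projection is never active and the multiplier stays in $[0,2R]$. Summing the dual updates gives $\mathrm{Vio}_T\le2R/(\eta_\mu T)$. Lemma 4.1 (I) now yields $\liminf\mathrm{Gap}_T\ge\zeta\delta$. ∎

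### B.3. Proof of Corollary 4.3

Here $h_t\equiv h$, $\delta=T^{-1/3}$ and $\alpha=\delta/(2A)$. Take $T$ so large that $2B\delta\le10^{-3}$ and $66K\alpha\le1/2$.

Consider (P3), and suppose that $\nu\le-1$ and $\mu_2\le1/2$. By (A.1) and (B.2), each of $p_{\mathsf x},p_1,\dots,p_9,w$ falls by at least $h/30$ per step until it reaches zero. After that, $p_{\mathsf y}$ rises by at least $h/2$ per step until it reaches one. This takes at most $33/h$ steps in total. During these steps, $\mu_1\le132K\le R-1$ and $\mu_2\le66K\alpha$, so the two suppositions do hold.

We now have $p=v_-$, $w=0$ and $\nu\in[-R,-1]$. The proof of Theorem 4.2 (I) applies from this time on. The only change is that $\mu_2$ starts at a value of at most $1/2$, does not increase before time $N$, and stays at most 1. This suffices for (B.1), and it gives $\partial_wL\le0$ because $\sigma=0$. The initial steps alter the averages by $O(1/(hT))=o(T^{-1/3})$.

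On (P1), the same argument applies to $p$ alone. On (P2), it applies to $w$ alone. ∎

### B.4. Proof of Lemma 4.4

The projection inequality and $\ell$-smoothness give $I_t\ge\frac\ell2\|\theta_{t+1}-\theta_t\|^2$. The point $\theta_{t+1}$ maximizes the quadratic lower model of $L(\lambda(\cdot),\mu_t)$ over $\Theta$. Hence, for every $\theta\in\Theta$,
$$L(\lambda_{t+1},\mu_t)\ge L(\lambda(\theta),\mu_t)-\ell\|\theta-\theta_t\|^2 .$$
Let $\hat\lambda_t$ maximize $L(\cdot,\mu_t)$. Following [15, 14], insert $\theta=\lambda^{-1}((1-\tau)\lambda_t+\tau\hat\lambda_t)$ with $\tau\in[0,1]$. This gives
$$I_t\ge\tau\Delta_t+\Big[\frac\sigma2\tau(1-\tau)-\ell L_\lambda^2\tau^2\Big]\|\hat\lambda_t-\lambda_t\|^2 .$$
The bracket vanishes at $\tau=\tau_\sigma$, so $I_t\ge\tau_\sigma\Delta_t$.

Let $Q=\max\{8\ell L_\lambda^2/(1-\gamma)^2,\ 4M(1+nC_0)\}$. Then $\Delta_t\le Q/2$, and the choice $\tau=2\Delta_t/Q$ gives $I_t\ge\Delta_t^2/Q$. Both $D$ and $L(\lambda,\cdot)$ are $M$-Lipschitz, so (4.2) follows.

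For every $\mu\in U$, the dual projection satisfies
$$\langle\mu_t-\mu,g(\lambda_t)\rangle\le\psi_t+\frac{\|\mu_t-\mu\|^2-\|\mu_{t+1}-\mu\|^2-\|m_t\|^2}{2\eta_{\mu,t}}.\tag{B.3}$$
Taking $\mu=\mu_t$ gives the lower bound on $\psi_t$. The upper bound follows from $\|m_t\|\le\eta_{\mu,t}M$.

Since $f^\star\le D(\mu_t)$, we also have
$$f^\star-L(\lambda_t,\mu)\le\Delta_t+\langle\mu_t-\mu,g(\lambda_t)\rangle .$$
For $\mu=0$, the left-hand side averages to $\mathrm{Gap}_T$. Next, let $v$ be the unit vector along $[-\sum_tg(\lambda_t)]_+$, or zero if that vector vanishes. For $\mu=\mu^\star+v\in U$, the left-hand side averages to at least $\mathrm{Vio}_T$, because $L(\lambda_t,\mu^\star)\le f^\star$. Combining this with (B.3) proves (4.3). ∎

### B.5. Proof of Theorem 4.5

Write $b=\eta_\mu$. Summing (4.2) gives $\sum_t\Delta_t^2\le C(1+bT)$. By Cauchy–Schwarz and (4.3),
$$\mathcal E_T\le C\big(T^{-1/2}+\sqrt b+1/(bT)\big).$$
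The first term can be dropped because $\sqrt b+1/(bT)\ge T^{-1/3}$.

Now let $\sigma>0$ and $P=M_\lambda^2/\sigma$. Choose $c_1\le1/\ell$ so that $b\le c_1\sigma^2$ implies
$$b\le\ell/M_\theta^2\qquad\text{and}\qquad Pb\le\tau_\sigma/32 .$$
This is possible uniformly over $\sigma\le1$. By (4.1),
$$|\langle m_t,g(\lambda_{t+1})-g(\lambda_t)\rangle|\le M_\theta\sqrt{b\psi_t}\sqrt{2I_t/\ell}\le I_t/2+\psi_t .$$
Therefore
$$L(\lambda_{t+1},\mu_{t+1})-L(\lambda_t,\mu_t)=I_t+\langle m_t,g(\lambda_{t+1})\rangle\ge\frac{\tau_\sigma}2\Delta_t-2\psi_t.\tag{B.4}$$

Strong concavity gives $L(\lambda,\mu_t)\le D(\mu_t)-\frac\sigma2\|\lambda-\hat\lambda_t\|^2$ on $\Lambda$. It follows that
$$\|g(\hat\lambda_t)-g(\lambda_t)\|^2\le2P\Delta_t,\qquad D(\mu_{t+1})\le D(\mu_t)+\langle m_t,g(\hat\lambda_t)\rangle+\frac P2\|m_t\|^2 .$$
Hence
$$D(\mu_{t+1})-D(\mu_t)\le-\psi_t+\sqrt{2Pb\Delta_t\psi_t}+\frac{Pb}2\psi_t\le-\frac{\psi_t}2+\frac{\tau_\sigma}{16}\Delta_t.\tag{B.5}$$
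The functions $L$ and $D$ are bounded on $\Lambda\times U$ and $U$. Summing (B.4) and (B.5) therefore gives
$$\tau_\sigma\sum_t\Delta_t\le C+4\sum_t\psi_t,\qquad \sum_t\psi_t\le C+\frac{\tau_\sigma}8\sum_t\Delta_t .$$
Thus $\sum_t\psi_t\le C$ and $\sum_t\Delta_t\le C/\sigma\le C/b$. Inequality (4.3) yields $\mathcal E_T\le C/(bT)$. ∎

## Appendix C. Supplementary Materials for Section 5

### C.1. Proof of Theorem 5.1 (I)

Let $\epsilon=N_0^{-1/2}$. We may assume that $\epsilon M\le1$, since otherwise $T$ is bounded. For the analysis, continue the run to the end of the stage containing $T-1$.

In stage $k$, write $a=2^{-k}$. The dual step-size is $b=\epsilon a^2$, and the stage length is $N=1/(a\epsilon^2)$. Thus
$$\epsilon bN=a,\qquad bN^2=\epsilon^{-3},\qquad|m_t|\le a^2 .$$
The main task is to show that the multiplier varies by only $O(a)$ within the stage.

*Step 1: the primal gap.* Let $C_1=\max\{32Q,8M\}$. By (4.2), if $\Delta_t\ge C_1a/4$, then $\Delta_{t+1}\le\Delta_t-C_1a^2$. Otherwise $\Delta_{t+1}\le C_1a/2$. Since $N\ge1/a$, a stage that starts with $\Delta\le C_1a$ keeps this bound and ends with $\Delta\le C_1a/2$. As $\Delta_0\le Q/2$, induction gives $\Delta_t\le C_1a$ in every stage.

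For a set $\mathcal I$ of consecutive steps within a stage, (4.2) now yields
$$\sum_{\mathcal I}\Delta_t^2\le Q\Big(C_1a+2M\sum_{\mathcal I}|m_t|\Big).\tag{C.1}$$
Combine this with $\epsilon a\Delta_t\le\Delta_t^2/(8MQ)+2MQ\epsilon^2a^2$. For $C_2=C_1/(8M)+2MQ$, we get
$$\epsilon a\sum_{\mathcal I}\Delta_t\le\frac14\sum_{\mathcal I}|m_t|+C_2a.\tag{C.2}$$

*Step 2: locating the multiplier.* Put $C_3=\max\{C_0,2+2C_2\}$ and $\Gamma=4C_3$. Let $\mu^\pm$ minimize $D(\mu)\mp\Gamma\epsilon\mu$ over $U$. From this minimality and $D(\mu^\pm)\ge L(\lambda_t,\mu^\pm)$, we obtain
$$\big(g(\lambda_t)\mp\Gamma\epsilon\big)(\mu_t-\mu^\pm)\ge-\Delta_t.\tag{C.3}$$

Suppose that $\mu_t\ge\mu^++a$ throughout $\mathcal I$. The projection at zero is then inactive, so (C.3) gives $m_t\le-\Gamma\epsilon b+\epsilon a\Delta_t$. The function $m\mapsto m+|m|/2$ is increasing and subadditive. Hence
$$m_t+\tfrac12|m_t|\le-\tfrac12\Gamma\epsilon b+\tfrac32\epsilon a\Delta_t .$$
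Summing and using (C.2),
$$\sum_{\mathcal I}m_t\le2C_2a-2C_3\epsilon b\,|\mathcal I|.\tag{C.4}$$

Assume that the stage starts with $\mu\le\mu^++2C_3a$, as stage 0 does. Consider the multiplier after $i\le N$ steps of the stage.

- If $\mu\ge\mu^++a$ held before each of these steps, then (C.4) bounds it by $\mu^++3C_3a-2C_3\epsilon b\,i$.
- Otherwise, apply (C.4) after the last step at which that condition failed. This bounds it by $\mu^++(2+2C_2)a\le\mu^++C_3a$.

For $i=N$, both bounds are at most $\mu^++C_3a$, which is the starting assumption of the next stage. The argument at $\mu^-$ is symmetric. Thus, throughout every stage and at its end,
$$\mu^--3C_3a\le\mu_t\le\mu^++3C_3a.\tag{C.5}$$

*Step 3: movement within a stage.* Suppose that $\mu_t\in[\mu^-+a,\mu^+-a]$ throughout $\mathcal I$. Then (C.3) gives $|m_t|\le\Gamma\epsilon b+\epsilon a\Delta_t$. By (C.2), $\sum_{\mathcal I}|m_t|\le2(\Gamma+C_2)a$.

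Take any two multipliers of the stage, and remove a piece of length $(3C_3+1)a$ from each end of the segment joining them. By (C.5), whatever remains lies in $[\mu^-+a,\mu^+-a]$. The iterates must cross this remainder in one uninterrupted run, entering it by a step of length at most $a$. Its length is therefore at most $a+2(\Gamma+C_2)a$. Hence the two multipliers differ by at most $Ca$.

*Step 4: summation.* Consider the contribution to (4.3) of one stage, or of its part before time $T$. By Step 3, the telescoping term is at most $Ca/b=C\epsilon N$. Also $\sum\psi_t\le M^2bN\le C\epsilon N$. By (C.1), Cauchy–Schwarz and $|m_t|\le bM$,
$$\sum\Delta_t\le C\sqrt{N+bN^2}\le C\big(\epsilon N+\epsilon^{-3/2}\big).$$
There are $O(\log T)$ stages, of total length at most $3T$. Therefore
$$\mathcal E_T\le C\Big(\epsilon+\frac{\epsilon^{-3/2}\log T}T\Big)\le CT^{-2/5}\log T .\qquad∎$$

### C.2. Proof of Theorem 5.1 (II)

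Let $E$ be the supremum of $\mathcal E_T$ over the instances (P1) and (P2) with $\sigma=0$. For each $t<T$, take $\delta=\sqrt{2r_t/A}\le1$, so that $N(\delta)\ge t+1$. Lemma 4.1 (I) gives $r_t\le C'(ET)^2/(t+1)^2$, where $C'$ depends only on $K$. Hence
$$\zeta\sum_{t<T}\eta_{\mu,t}\le2\sum_{t<T}r_t\le2\int_0^\infty\min\Big\{K,\frac{C'(ET)^2}{x^2}\Big\}\,dx=4\sqrt{KC'}\,ET .$$
Lemma 4.1 (II) then gives
$$E\ge\frac\zeta2\min\Big\{1,\frac1{4\sqrt{KC'}\,ET}\Big\}.$$
Thus $E\ge2c'T^{-1/2}$ for some $c'>0$ depending only on $K$, and some instance has error at least $E/2$. ∎
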